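# On Optimality Functions and Optimality Gaps: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimality function measures how far a point is from satisfying the Fritz-John conditions. Royset showed that it bounds the optimality gap from both sides at feasible points near a local minimizer, provided that the objective and all constraint functions are twice continuously differentiable near the minimizer and have positive definite Hessians there. We give a short, self-contained proof that uses Taylor's theorem, one trial direction, and one trial point. It requires no multipliers, auxiliary optimization problem, or case analysis, and it yields a stronger inequality. Under the same assumptions, we also show that the square-root term in the bound can be removed, at the price of a constant that depends on a margin of strict feasibility.

**Keywords:** Optimality functions; optimality gap; error bounds; nonlinear programming; stochastic programming.

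## 1 Introduction

Judging a candidate solution of an optimization problem calls for a quantity that can be evaluated, or estimated, without knowing a minimizer. We examine one such quantity for the problem

$$P:\quad \min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le 0,\ j\in\mathbf q\},$$

where $\mathbf q=\{1,\dots,q\}$ and $\mathbf q_0=\{0\}\cup\mathbf q$. In stochastic programming the functions $f^j$ are expectations, but our arguments do not depend on how they arise.

The optimality function $\theta$ of $P$ is the minimum value of a regularized linearization of the objective and constraints. It comes from the work of Polak and collaborators [5], who used such functions to construct and analyze methods of centers and of feasible directions [4, 6, 10]. Royset [8, 9] brought it to stochastic programming and derived confidence intervals for $\theta(x)$. The result that links those intervals to solution quality is Theorem 1 of [8]. It bounds $f^0(\hat x)-f^0(x)$ from above and below in terms of $\theta(x)$, for feasible $x$ near a local minimizer $\hat x$ at which every $f^j$ has a positive definite Hessian. That theorem is our subject; we do not revisit the statistical and algorithmic results of [8]. Related estimates for finite minimax problems and for two-stage programs appear in [5, p. 176] and [1], respectively.

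The proof in [8] passes through an auxiliary problem, the minimization of $\max\{f^0(y)-f^0(x),f^1(y),\dots,f^q(y)\}$ over $y$ in a ball. It compares the value of that problem with $\theta(x)$, using the Fritz-John conditions and a continuity theorem from [5] to keep the relevant points inside the ball. It then treats three cases, according to which terms are active at the auxiliary minimizer, and two of them require directional derivatives of max-functions. We know of no simpler proof in the literature. Our comparisons refer to the report [8], of which [9] is the journal version.

We make two contributions under the hypotheses of that theorem. (i) We prove it without the auxiliary problem. Inserting a multiple of $\hat x-x$ into the definition of $\theta(x)$ bounds $\|x-\hat x\|$ directly, and this single step replaces the three cases. A crude bound on the length of the minimizing direction replaces the continuity theorem. (ii) We observe that the hypotheses force either strict feasibility or an isolated feasible point, and deduce bounds that are linear in $\theta(x)$ on both sides.

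Several ingredients are not ours. The trial point in our upper bound is the one used in [8], and the underlying rescaling of a regularized linearization is classical; see [5] and [3, Section 2.3]. Our distance bound is a linearized relative of the standard estimate for the diameter of a level set of a strongly convex function, which appears, for example, in [2, Section 2]. Moving toward a strictly feasible point, as we do in (ii), is a standard device for error bounds [7]. Linear estimates of that kind, under a constraint qualification, underlie convergence rate analyses such as [4].

Section 2 states and proves the theorem. Section 3 gives the linear bounds. Section 4 examines the constants in an example.

## 2 Optimality Function

Let $\psi(x)=\max_{j\in\mathbf q}f^j(x)$, $\psi^+(x)=\max\{0,\psi(x)\}$, and $X_\psi=\{x\in\mathbb R^n\mid\psi(x)\le0\}$. We write $\mathbb B(x,\rho)$ for the closed Euclidean ball with center $x$ and radius $\rho$. Wherever the functions $f^j$ are differentiable, the optimality function is

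$$\theta(x)=\min_{h\in\mathbb R^n}\Big\{\max\Big\{\langle\nabla f^0(x),h\rangle,\ \max_{j\in\mathbf q}\{f^j(x)+\langle\nabla f^j(x),h\rangle\}\Big\}-\psi^+(x)+\tfrac12\|h\|^2\Big\}.$$

The minimum is attained because the function being minimized is continuous and coercive. The choice $h=0$ shows that $\theta(x)\le0$.

**Assumption 1.** *The point $\hat x$ is a local minimizer of $P$. For each $j\in\mathbf q_0$, the function $f^j$ is finite and twice continuously differentiable in a neighborhood of $\hat x$, and $\nabla^2f^j(\hat x)$ is positive definite.*

These are exactly the hypotheses of Theorem 1 in [8]. Its conclusion is (1) below with the second expression omitted.

**Theorem 1.** *Under Assumption 1, there are constants $\rho>0$, $c>0$, and $0<m\le1\le M<\infty$ such that every $x\in\mathbb B(\hat x,\rho)\cap X_\psi$ satisfies*

$$\frac{\theta(x)-c\sqrt{-\theta(x)}}{m}\ \le\ -\frac{c\sqrt{-\theta(x)}}{m}\ \le\ f^0(\hat x)-f^0(x)\ \le\ \frac{\theta(x)}{M}.\tag{1}$$

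**Proof:** Choose $\rho>0$ so small that, on $B=\mathbb B(\hat x,2\rho)$, all the Hessians are continuous and positive definite, and $\hat x$ minimizes $f^0$ over $B\cap X_\psi$. By compactness and Taylor's theorem, there are constants $G>0$ and $0<m\le1\le M$ such that $\|\nabla f^0\|\le G$ on $B$ and

$$\tfrac m2\|y-x\|^2\le f^j(y)-f^j(x)-\langle\nabla f^j(x),y-x\rangle\le\tfrac M2\|y-x\|^2\tag{2}$$

for all $x,y\in B$ and $j\in\mathbf q_0$. Increase $M$, if necessary, so that $M\ge2G/\rho$.

Fix $x\in\mathbb B(\hat x,\rho)\cap X_\psi$. Set $g^0=f^0-f^0(x)$ and $g^j=f^j$ for $j\in\mathbf q$. Every $g^j$, $j\in\mathbf q_0$, satisfies (2) and is nonpositive at both $x$ and $\hat x$. Since $\psi^+(x)=0$,

$$\theta(x)=\min_{h\in\mathbb R^n}\max_{j\in\mathbf q_0}\big\{g^j(x)+\langle\nabla g^j(x),h\rangle+\tfrac12\|h\|^2\big\}.\tag{3}$$

*Lower bound.* Let $d=\hat x-x$. By (2) and $g^j(\hat x)\le0$, we have $g^j(x)+\langle\nabla g^j(x),d\rangle\le-\frac m2\|d\|^2$ for all $j\in\mathbf q_0$. Taking $h=\frac m2d$ in (3) and using $g^j(x)\le\frac m2g^j(x)$, we obtain

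$$\theta(x)\le-\tfrac{m^2}{4}\|d\|^2+\tfrac{m^2}{8}\|d\|^2=-\tfrac{m^2}{8}\|d\|^2.\tag{4}$$

Hence, by convexity of $f^0$ on $B$,

$$f^0(x)-f^0(\hat x)\le G\|d\|\le\sqrt8\,G\sqrt{-\theta(x)}/m.$$

This is the second inequality in (1), with $c=\sqrt8\,G$. The first holds because $\theta(x)\le0$.

*Upper bound.* Let $h$ attain the minimum in (3). The term $j=0$ gives $\langle\nabla f^0(x),h\rangle+\frac12\|h\|^2\le0$, so $\|h\|\le2G\le M\rho$. Thus $y=x+h/M$ lies in $B$. By (2) and $g^j(x)\le g^j(x)/M$,

$$g^j(y)\le\frac1M\Big(g^j(x)+\langle\nabla g^j(x),h\rangle+\tfrac12\|h\|^2\Big)\le\frac{\theta(x)}M\le0,\qquad j\in\mathbf q_0.\tag{5}$$

Therefore $y$ is feasible, and $f^0(\hat x)-f^0(x)\le f^0(y)-f^0(x)=g^0(y)\le\theta(x)/M$. □

The proof also applies when there are no constraints, with $\psi^+=0$ and $X_\psi=\mathbb R^n$. It gives $c=\sqrt8\,G$, whereas the proof in [8] takes $c=4G$. It also gives, in (4), the distance bound $\|x-\hat x\|\le\sqrt{-8\theta(x)}/m$.

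The global version mentioned in [8] follows in the same way. Suppose that $q\ge1$ and that the functions $f^j$ are twice continuously differentiable and satisfy (2) on all of $\mathbb R^n$. Then $\hat x$ is a global minimizer and $X_\psi$ is compact. We take $B=\mathbb R^n$ and $G>0$ an upper bound for $\|\nabla f^0\|$ on $X_\psi$, which suffices because the proof uses this bound only at $x$. The condition $y\in B$ is now automatic, so $M$ need not be increased, and (1) holds throughout $X_\psi$.

In the local setting, increasing $M$ is only a convenience. The Appendix shows that any $M\ge1$ satisfying (2) works on a smaller neighborhood, so nothing is lost relative to the constants in [8].

## 3 Linear Bounds

Assumption 1 contains no explicit constraint qualification, but it implies one unless $\hat x$ is an isolated feasible point. This allows us to take $c=0$ in (1), after changing $m$.

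**Theorem 2.** *Suppose that Assumption 1 holds, and let $\rho$ and $M$ be as in the proof of Theorem 1. Then there is an $m'\in(0,1]$ such that every $x\in\mathbb B(\hat x,\rho)\cap X_\psi$ satisfies*

$$\theta(x)/m'\le f^0(\hat x)-f^0(x)\le\theta(x)/M.$$

**Proof:** We keep the notation of the preceding proof. Only the left inequality is new. If $B\cap X_\psi=\{\hat x\}$, it reduces to $\theta(\hat x)\le0$.

Otherwise, let $z$ be the midpoint of $\hat x$ and another point of $B\cap X_\psi$. The constraint functions are strictly convex on $B$, so there is a $\sigma>0$ with $f^j(z)\le-\sigma$ for all $j\in\mathbf q$. Let $D=\max_Bf^0-f^0(\hat x)$. Given $x\in\mathbb B(\hat x,\rho)\cap X_\psi$, set

$$t=\frac{f^0(x)-f^0(\hat x)}{D+\sigma}\in[0,1),\qquad y=(1-t)\hat x+tz\in B.$$

By convexity, $g^j(y)\le-t\sigma$ for $j\in\mathbf q$, and $g^0(y)\le tD-t(D+\sigma)=-t\sigma$. Taking $h=m(y-x)$ in (3), and using $g^j(x)\le mg^j(x)$ and (2), we find that

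$$\theta(x)\le m\max_{j\in\mathbf q_0}g^j(y)\le-mt\sigma=\frac{m\sigma}{D+\sigma}\big(f^0(\hat x)-f^0(x)\big).$$

The claim follows with $m'=m\sigma/(D+\sigma)$. □

Theorem 2 has the better order as $\theta(x)\to0$, but its constant involves the margin $\sigma$. The lower bound in Theorem 1 involves only $m$ and $G$. The next section shows that this difference is real.

## 4 Example

Let $n=q=1$, $s\in(0,1]$, and

$$f^0(y)=y+\tfrac12y^2,\qquad f^1(y)=\tfrac12y(y-s).$$

Then $X_\psi=[0,s]$, $\hat x=0$, and both second derivatives equal one. In the proof of Theorem 1 we may take $\rho=s$, $m=1$, and $G=1+2s$. At $x=s$,

$$\theta(s)=\min_{h\in\mathbb R}\Big\{\max\{(1+s)h,\tfrac s2h\}+\tfrac12h^2\Big\}=-\frac{s^2}8,\qquad f^0(s)-f^0(0)=s+\frac{s^2}2.$$

Thus (4) holds with equality. Moreover,

$$\frac{f^0(s)-f^0(0)}{G\sqrt{-\theta(s)}/m}=\sqrt8\,\frac{1+s/2}{1+2s}\to\sqrt8\quad\text{as }s\to0.$$

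Hence no smaller factor than $\sqrt8$ in $c=\sqrt8\,G$ is valid for all problems and all choices of $\rho$, $m$, and $G$ allowed in the proof.

Finally, the linear bound at $x=s$ forces $m'\le s/8$, although $G\le3$ and the second derivatives do not depend on $s$. On the balls allowed in the proof, $m'$ therefore cannot be bounded away from zero in terms of $G$ and the Hessian bounds alone.

## 5 Conclusions

Near a local minimizer at which all the Hessians are positive definite, the two-sided bound of [8] at feasible points follows from two substitutions. The direction $\frac m2(\hat x-x)$ is tested in the definition of $\theta(x)$, and the point $x+h/M$ is tested against the minimality of $\hat x$. One further substitution shows that the optimality gap and $-\theta(x)$ are of the same order there.

## Appendix

**The upper bound without increasing $M$.** Choose $\rho$, $B$, $m$, and $M$ as in the proof of Theorem 1, but do not require $M\ge2G/\rho$. The lower bound does not involve $M$. We show that the upper bound holds for every $x\in\mathbb B(\hat x,\rho)\cap X_\psi$ with $f^0(x)-f^0(\hat x)<m\rho^2$, and hence for all feasible $x$ sufficiently near $\hat x$.

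Let $h$ attain the minimum in (3). In view of (5), it suffices to show that $x+h/M\in B$. If this fails, then $y=x+th$ satisfies $\|y-\hat x\|=2\rho$ for some $t\in(0,1/M)$. Since $t\le1$ and $Mt^2\le t$, (2) gives

$$g^j(y)\le t\Big(g^j(x)+\langle\nabla g^j(x),h\rangle+\tfrac12\|h\|^2\Big)\le t\theta(x)\le0,\qquad j\in\mathbf q_0.$$

So $y$ is feasible and $f^0(y)\le f^0(x)$. By convexity, the midpoint $w$ of $y$ and $\hat x$ lies in $B\cap X_\psi$. Applying the left inequality in (2) from $w$ to each of $y$ and $\hat x$, and adding, we obtain

$$f^0(x)+f^0(\hat x)\ge f^0(y)+f^0(\hat x)\ge2f^0(w)+m\rho^2\ge2f^0(\hat x)+m\rho^2.$$

This contradicts $f^0(x)-f^0(\hat x)<m\rho^2$. □
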